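# Multi-View Causal Discovery without Linearity or Causal Sufficiency: Identifiability and Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired views of a system are known to identify linear causal models without hidden confounders. We remove both restrictions and allow nonlinear, view-specific mechanisms whose noise need not be additive or invertible. Without confounders, the graph and all interventional distributions are identifiable whenever the nonlinear canonical correlations between two views are distinct. No faithfulness assumption is needed. With hidden confounders of any number and dimension, two views generically identify an explicit projection of the causal graph, including every orientation. This projection equals the true graph for all maximal arid graphs, a class containing all DAGs and maximal ancestral graphs. For discrete variables, we prove that no number of views generically identifies more. We also determine exactly which causal effects can be computed when the graph is not known in advance, and give consistent estimators of the causal structure.

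## 1 Introduction

Causal discovery asks which variables influence which, and by how much, using passive observations. The question is usually posed for a structural equation model (SEM). The first issue is *identifiability*: do all models that generate the observed distribution agree on the answer?

With unrestricted mechanisms they do not. Conditional independences determine only an equivalence class of graphs (Spirtes et al., 2001). For two dependent variables, this class contains both causal directions as well as pure confounding. Sharper results restrict the mechanisms, for instance to be linear with non-Gaussian noise (Shimizu et al., 2006; Wang and Drton, 2023) or to have additive noise (Hoyer et al., 2008).

Heurtebise et al. (2025) proposed to use *multi-view* data, in which paired observations, such as recordings of several subjects exposed to one stimulus, have dependent disturbances. They showed that diversity in the cross-view correlations can replace non-Gaussianity. Their model is linear and has no hidden confounders. Both assumptions are hard to defend in applications, where most of the system is unobserved and a shared stimulus may itself be a confounder.

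Here, we determine what pairing identifies once these assumptions are removed. Our main contributions are:

1. Without confounders, we prove *nonparametric identifiability* under one spectral condition on the observed distribution (Theorem 1). We also give a consistent ordering algorithm with no tuning parameter.
2. With arbitrary confounders, we prove that two views *generically identify a fully oriented graph* $G^*$, computed explicitly from the true graph $G$ (Theorem 3). Variables may be discrete or continuous. Confounders may be shared across views or private to each view.
3. We show that this is *optimal* for discrete variables. Graphs with the same projection generate the same distributions on an open set, whatever the number of views (Theorem 4).
4. We give a *complete criterion for causal effects* that can be obtained from the data without prior knowledge of the graph (Theorem 5).

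## 2 Background

**Graphs with hidden confounders.** A *graph* has directed edges, which form no cycle, and bidirected edges, which represent confounding. A pair of vertices may carry both kinds of edge. For a set $C$ of vertices:

- $\mathrm{pa}(C)$ is the set of vertices with a child in $C$. It may intersect $C$.
- $\mathrm{sib}(C)$ consists of $C$ and its bidirected neighbours.
- $C$ is *connected* if it is nonempty and connected by the bidirected edges inside it.

The *districts* of a set are its maximal connected subsets. Two sets are *separate* if they are disjoint and no bidirected edge joins them.

**A single-view model.** An SEM on a graph consists of measurable equations $x_j=f_j(x_{\mathrm{pa}(j)},e_j)$, where $e_A\perp e_B$ whenever $A$ and $B$ are separate. Every causal DAG with hidden variables induces such an SEM on its observed variables. An intervention replaces some of the equations and keeps the others.

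**The linear multi-view model.** LiMVAM (Heurtebise et al., 2025) is the model $x^i=B^ix^i+e^i$ for views $i=1,\dots,m$, with a shared causal ordering and no confounding. With two views and $\rho_j=\mathrm{corr}(e^1_j,e^2_j)$, its diversity condition asks that $|\rho_j|\ne|\rho_k|$ along each edge $j\to k$.

## 3 A Nonparametric Multi-View Model for Causal Discovery

**Model definition.** Let $G$ be a graph on $V=\{1,\dots,p\}$ and let $m\ge2$. We consider

$$x^i_j=f^i_j\big(x^i_{\mathrm{pa}(j)},e^i_j\big),\qquad j\in V,\quad i=1,\dots,m. \tag{1}$$

Write $\mathbf e_j=(e^1_j,\dots,e^m_j)$. We require $\mathbf e_A\perp\mathbf e_B$ whenever $A$ and $B$ are separate in $G$.

Equivalently, Eq. 1 is an SEM on the *unrolled graph* $G^{(m)}$, whose vertices are the $j^i$. This graph has $a^i\to b^i$ when $a\to b$ in $G$. Two distinct vertices $a^i,b^{i'}$ share a bidirected edge when $a=b$ or $a\leftrightarrow b$ in $G$.

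**Model assumptions.** Variables and disturbances take values in standard Borel spaces. Each variable has a reference probability measure $\mu^i_j$ that is not a point mass, and $\mu$ is the product of these measures. On a finite space, $\mu^i_j$ has full support.

Let $\mathcal P$ be the set of densities with respect to $\mu$ that are bounded above and away from zero. Let $\mathcal M(G)\subseteq\mathcal P$ be the set of those generated by Eq. 1. The constant density $1$ makes all variables independent. Boundedness is used only in Section 5.

## 4 Estimation by nonlinear canonical correlations

In this section, $G$ has no bidirected edges and $m=2$. With more views, one may select any pair. We assume that the law of each view is equivalent to a product measure.

### 4.1 Causal ordering using closed sets

Call $A\subseteq V$ *closed* if

$$x^1\perp x^2_A\mid x^1_A\qquad\text{and}\qquad x^2\perp x^1_A\mid x^2_A. \tag{2}$$

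Call an ordering of $V$ *admissible* if all its initial segments are closed. Every causal ordering is admissible. Guo et al. (2023) use independences of this kind together with faithfulness, which postulates that no accidental ones occur. We replace that postulate by a condition that does not refer to the unknown graph.

### 4.2 Diversity assumption

Define $\mathsf E:L^2(x^2)\to L^2(x^1)$ by $\mathsf E\psi=\mathbb E[\psi(x^2)\mid x^1]$. The eigenvalues of $\mathsf E\mathsf E^*$ are the squared nonlinear canonical correlations between the views.

**Assumption 1 (Diversity across views).** *The space $L^2(x^1)$ has an orthonormal basis of eigenfunctions of $\mathsf E\mathsf E^*$ with pairwise distinct eigenvalues.*

For example, let each pair $(e_j^1,e_j^2)$ be Gaussian with correlation $\rho_j$, and let each mechanism be invertible in its disturbance. By Mehler's formula, the eigenvalues are $\prod_j\rho_j^{2n_j}$ with $n_j\in\{0,1,\dots\}$. Assumption 1 then holds for almost every $\rho$, whatever the mechanisms. The diversity condition of LiMVAM compares the eigenvalues of degree one in this list. Assumption 1 itself requires neither Gaussianity nor invertibility.

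### 4.3 Identifiability

The *causal kernel* $\kappa_j(\cdot\mid x)$ of view 1 is the law of $f^1_j(x_{\mathrm{pa}(j)},e^1_j)$. In the *causal graph of view 1*, the parents of $j$ form the smallest set of coordinates of which $\kappa_j$ is almost everywhere a function.

**Theorem 1 (Identifiability without linearity).** *Under Assumption 1, $\kappa_j$ is the conditional law of $x^1_j$ given its predecessors in view 1, for every admissible ordering. Hence all unconfounded models of the form of Eq. 1 that generate the observed law have the same causal kernels and the same causal graph in view 1. They also have the same interventional distributions in that view, for almost every intervention value.*

The proof is in Appendix A. Exchanging the views gives the corresponding statement for view 2.

### 4.4 Estimating the ordering

Azadkia and Chatterjee (2021) define a coefficient $t(y,z\mid w)\in[0,1]$ for random vectors $z,w$ and a real variable $y$ that is not a function of $w$. It vanishes exactly when $y\perp z\mid w$. Their nearest-neighbour estimator $t_n$, computed from $n$ i.i.d. observations, converges to $t$ almost surely without further assumptions.

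**Algorithm 1.** Start with $R=V$ and repeat the following steps until one variable remains.

1. For each $j\in R$, compute
$$\Delta_n(R,j)=t_n\big(x^1_j,x^2_{R\setminus j}\mid x^1_{R\setminus j}\big)+t_n\big(x^2_j,x^1_{R\setminus j}\mid x^2_{R\setminus j}\big).$$
2. Place a minimizer last among the elements of $R$, and remove it from $R$.

**Proposition 2 (Consistency).** *For non-constant real variables, almost surely Algorithm 1 returns an admissible ordering for all large $n$.*

The algorithm evaluates $O(p^2)$ coefficients. Under Assumption 1, its output reduces the estimation of the causal kernels to regression.

## 5 Estimation with hidden confounders

We now allow an arbitrary graph $G$. The complete bidirected graph generates every distribution, so the appropriate target is a least graph compatible with the data. We show that one exists and compute it.

### 5.1 The identifiable graph

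For distinct $a,b\in V$, write $a\rhd b$ if there is a connected set $C$ such that

$$b\in C,\qquad a\in C\cup\mathrm{pa}(C),\qquad C\setminus\{a,b\}\subseteq\mathrm{pa}(C). \tag{3}$$

The *two-view projection* $G^*$ has the edge $a\leftrightarrow b$ if $a\rhd b$ and $b\rhd a$, and the edge $a\to b$ if only $a\rhd b$ holds. Thus the pairs $a\rhd b$ are the *arrowheads* of $G^*$.

The relation can be decided in polynomial time. Starting from $V$, repeatedly keep the district of $b$ and delete childless vertices other than $a$ and $b$. Then test Eq. 3 on what remains.

An edge $a\to b$ of $G^*$ certifies that $a$ is an ancestor of $b$ in $G$ and that $a\leftrightarrow b$ is absent from $G$. Vertices that are not adjacent in $G^*$ are not adjacent in $G$. We show in Appendix C that

$$\mathcal M(G)\subseteq\mathcal M(G^*)\qquad\text{and}\qquad (G^*)^*=G^*.$$

Moreover, $G^*=G$ exactly when $G$ is *maximal arid* in the sense of Shpitser et al. (2018). This includes all DAGs and all maximal ancestral graphs without undirected edges.

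### 5.2 Generic identifiability

Fix the law of the disturbances. We need them to carry dependence along the bidirected edges in one view, and across two views.

**Assumption 2 (Dependent disturbances).** *Consider the pairs $\{a^1,b^1\}$ with $a\leftrightarrow b$ in $G$, and the pairs $\{b^1,b^2\}$ with $b\in V$. For each such pair $\{u,w\}$, there are two dependent random variables $\xi_{uw}$ and $\xi_{wu}$ that are functions of $e_u$ and $e_w$ respectively. The couples $(\xi_{uw},\xi_{wu})$ are mutually independent.*

For example, suppose the disturbances collect independent sources: one per variable, dependent across views 1 and 2, and one per confounder, non-atomic in view 1. Then Assumption 2 holds, because a non-atomic source supplies an independent bit for each pair of its children. Nothing is required of the dependence of a confounder across views.

Given the disturbances, draw each $x_j^i$ from a conditional density $k^i_j$ with respect to $\mu_j^i$. After absorbing the extra randomness into $e_j^i$, this is an instance of Eq. 1, with density

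$$q_k(x)=\mathbb E\prod_{i,j}k^i_j\big(x^i_j\mid x^i_{\mathrm{pa}(j)},e^i_j\big). \tag{4}$$

Let $\Theta$ be the convex set of all such families $k$ that are bounded above and away from zero, equipped with the supremum norm. A property is *generic* if it holds outside the zero set of a nonzero real analytic function on $\Theta$. It then holds on an open dense set. If variables and disturbances are finite-valued, it holds Lebesgue-almost everywhere.

**Theorem 3 (Identifiability with hidden confounders).** *Under Assumption 2, the following holds for generic $k$. If $H$ is any graph with $q_k\in\mathcal M(H)$, then $H^*$ contains every arrowhead of $G^*$. Hence $q_k$ determines $G^*$: it is the unique maximal arid graph with the fewest arrowheads among those that generate $q_k$.*

The proof is in Appendix C. Genericity is required only of the true model, and competing models are unrestricted. In particular, every maximal arid graph is generically identified exactly.

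**Estimation.** For finite state spaces, let $\hat q_n$ be the empirical density. Among the maximal arid graphs $K$ with $\mathrm{dist}(\hat q_n,\mathcal M(K))\le n^{-1/3}$, select one with the fewest arrowheads. For generic $k$, this selects $G^*$ for all large $n$, almost surely (Appendix C.2).

### 5.3 Optimality

**Theorem 4 (Additional views identify no more).** *Let the state spaces be finite and let $m\ge2$. Then $G^*=H^*$ if and only if $\mathcal M(G)$ and $\mathcal M(H)$ coincide in a neighbourhood of the density $1$.*

Particular distributions may reveal more than $G^*$ through inequality constraints. Theorem 4 shows that any finer conclusion fails on a nonempty open part of the model.

### 5.4 Estimating the causal effects

Suppose that $K=G^*$ has been recovered. For disjoint sets $A$ and $Y\neq\emptyset$, we seek the *effect* of $A$ on $Y$, meaning the law of $x^1_Y$ under interventions on $x^1_A$. The following definitions refer to $K$.

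- $W$ is the set of vertices with a directed path to $Y$ that avoids $A$. It includes $Y$.
- A *hedge* is a connected set $C$ that strictly contains a district $Z$ of $W$ and satisfies $C\setminus Z\subseteq\mathrm{pa}(C)$.
- $D(b)$ is the largest set $D\ni b$ such that
$$\mathrm{sib}(D)\subseteq\mathrm{sib}(b),\qquad\mathrm{pa}(D)\subseteq D\cup\mathrm{pa}(b). \tag{5}$$

The set $D(b)$ exists because Eq. 5 holds for $\{b\}$ and is preserved by unions. It consists of the variables that $b$ could recompute from its own inputs.

**Theorem 5 (Effects without a known graph).**

*(a) Suppose there is no hedge, and $A\cap D(b)=\emptyset$ for every $b\in W$. Then a single functional of the observed density $q\in\mathcal P$ gives the effect, for almost every intervention value, in every model whose graph has projection $K$.*

*(b) Suppose that either condition fails and the state spaces are finite. For every $m\ge2$, there is a graph $H$ with $H^*=K$, and a nonempty relatively open subset of $\mathcal M(K)$, in which every density is generated by two models on $H$ with different effects.*

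The proof, including the functional, is in Appendix D. Hedges are the classical obstruction when the graph is known (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). The condition on $D(b)$ is therefore the exact cost of having to learn the graph.

Both conditions always hold for $Y=\{b\}$ and $A=\mathrm{pa}_K(b)$. The effect on each variable of its parents in $K$ is thus always identifiable. This is the nonparametric counterpart of recovering the rows of $B^i$.

### 5.5 View-specific causal orderings

Without confounders, the same method also removes the need for a shared ordering.

**Proposition 6 (Identifiability of multiple orderings).** *Let $\mathbf e_1,\dots,\mathbf e_p$ be independent, and let each view $i$ have its own DAG $G^i$. Suppose that for all $b$ and $i$, the disturbances $e^i_b$ and $e^{i'}_b$ are dependent for some $i'\ne i$. For generic $k$, every unconfounded model with DAGs $H^1,\dots,H^m$ that generates $q_k$ satisfies $G^i\subseteq H^i$ for all $i$.*

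## 6 Examples

**Two variables.** With one view, $1\to2$, $1\leftarrow2$ and $1\leftrightarrow2$ generate the same distributions. With two views they are generically distinguished. A directed edge accompanied by a bidirected one projects to $1\leftrightarrow2$.

**A confounded effect that can be learned.** Consider $1\to2\to3\to4$ with $1\leftrightarrow3$ and $1\leftrightarrow4$. This graph equals its projection. The effect of $3$ on $4$ is confounded, and no covariate adjustment identifies it. Two views nevertheless generically identify both the graph and this effect.

**The front-door graph.** The graph $1\to2\to3$ with $1\leftrightarrow3$ also equals its projection. Here $1\in D(3)$, so the effect of $1$ on $3$ fails our criterion. The front-door formula requires the absence of an edge $1\to3$, which paired views cannot verify.

## 7 Discussion and related work

**Multi-view vs. multi-domain data.** Recent multi-domain results cover nonlinear mechanisms that are invariant across environments (Montagna and Locatello, 2026) and linear models with confounders (Xu et al., 2026). Our results use pairing instead of distribution shifts, and the mechanisms of different views may be unrelated.

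**Related work.** Besides Heurtebise et al. (2025), the closest results concern exchangeable data. Guo et al. (2023) identify DAGs under faithfulness and without confounders. Karlsson and Krijthe (2023) detect confounding of one treatment–outcome pair, also under faithfulness. Together, these works contain the two-variable example above in the exchangeable setting. They do not treat general confounded graphs, where constraints beyond conditional independence matter (Richardson et al., 2023). Jaber et al. (2019) characterize the effects identifiable from a single-view Markov equivalence class.

Nonlinear ICA with dependent observations (Sprekeler et al., 2014; Hälvä et al., 2021) recovers the disturbances, and so requires invertibility. The use of distinct eigenvalues in Theorem 1 is borrowed from source separation. We apply it to conditional expectations, which exist even when the disturbances cannot be recovered.

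**Borrowed tools.** The unrolled graph is a twin network in the sense of Balke and Pearl (1994). Appendix B adapts the factorization of Tian and Pearl (2002), the parameterizing sets and first-order analysis of Evans (2018), and the spanning-tree construction of Evans (2021). We prove the versions we need but do not claim these ideas. Genericity arguments of this kind go back to Meek (1995); see also Boeken et al. (2024). Our $G^*$ has the same adjacencies as the maximal arid projection of Shpitser et al. (2018). When a pair qualifies for both kinds of edge, their projection keeps the directed edge and ours keeps the bidirected one.

**Limitations.** The results with confounders are generic and assume bounded positive densities. Their converses are proved for finite state spaces. The estimator in Section 5.2 is an exhaustive search. We do not study finite-sample performance.

## 8 Conclusion

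Paired views identify causal structure without linearity and in the presence of hidden confounders. Without confounders, distinct canonical correlations suffice. With confounders, two views generically identify the projection $G^*$, and for discrete data further views add no generic information. A graphical criterion then decides which causal effects follow from the data alone.

# Appendix

Section A treats the model without confounders. Section B develops tools for an SEM on an arbitrary graph. Section C applies them to unrolled graphs and proves Theorems 3 and 4 and Proposition 6. Section D proves Theorem 5.

## A Identifiability without confounders

### A.1 Closed sets

Let $\mathsf P^i_A$ be the orthogonal projection of $L^2(x^i)$ onto $L^2(x^i_A)$, that is, conditional expectation given $x_A^i$. The first independence in Eq. 2 says that $\mathsf E\mathsf P^2_A=\mathsf P^1_A\mathsf E\mathsf P^2_A$. After taking adjoints, the second says that $\mathsf P^1_A\mathsf E=\mathsf P^1_A\mathsf E\mathsf P^2_A$. Therefore

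$$A\text{ is closed}\iff\mathsf P^1_A\mathsf E=\mathsf E\mathsf P^2_A. \tag{6}$$

*Causal orderings are admissible.* Let $A$ be an initial segment of a causal ordering. Then $(x^1_A,x^2_A)$ is a function of $\mathbf e_A$, and so is independent of $\mathbf e_{V\setminus A}$. Each $x^i$ is a function of $x^i_A$ and $\mathbf e_{V\setminus A}$. This gives Eq. 2.

*Intersections of closed sets are closed.* Under a product measure, Fubini's theorem shows that a function of $x_A$ that equals a function of $x_B$ almost everywhere is almost everywhere a function of $x_{A\cap B}$. This property depends only on null sets, so it holds in each view. It makes the smallest parent sets of Section 4.3 well defined, and it gives

$$L^2(x^i_A)\cap L^2(x^i_B)=L^2(x^i_{A\cap B}).$$

By von Neumann's alternating projection theorem, $(\mathsf P^i_A\mathsf P^i_B)^n\to\mathsf P^i_{A\cap B}$ strongly. Eq. 6 therefore passes from $A$ and $B$ to $A\cap B$.

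### A.2 Proof of Theorem 1

If $A$ is closed, Eq. 6 and its adjoint give

$$\mathsf P^1_A\mathsf E\mathsf E^*=\mathsf E\mathsf P^2_A\mathsf E^*=\mathsf E\mathsf E^*\mathsf P^1_A.$$

So $\mathsf P_A^1$ preserves every eigenspace of $\mathsf E\mathsf E^*$, and is diagonal in the basis of Assumption 1. Any two such projections commute. Hence

$$\mathsf P^1_A\mathsf P^1_B=\mathsf P^1_{A\cap B}\qquad\text{for all closed }A,B. \tag{7}$$

Let $A$ and $B$ be the sets of predecessors of $j$ in two admissible orderings, and let $\varphi$ be a bounded function of $x^1_j$. Since $B\cup\{j\}$ is closed and $j\notin A$, Eq. 7 gives

$$\mathsf P^1_A\varphi=\mathsf P^1_A\mathsf P^1_{B\cup\{j\}}\varphi=\mathsf P^1_{A\cap B}\varphi.$$

By symmetry, this also equals $\mathsf P^1_B\varphi$. All admissible orderings thus give the same conditional law of $x_j^1$.

For a causal ordering, this law is $\kappa_j$, because $e^1_j$ is independent of the predecessors of $x^1_j$. The same applies to any other unconfounded model of the observed law. Finally, the kernels determine the graph by definition, and they determine the interventional distributions by composition along a causal ordering. ∎

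### A.3 Proof of Proposition 2

Let $\Delta(R,j)$ be the limit of $\Delta_n(R,j)$, and suppose that $R$ is closed. Then $x^1\perp x^2_{R\setminus j}\mid x^1_R$, and likewise with the views exchanged. By the contraction property of conditional independence, $R\setminus j$ is closed exactly when $\Delta(R,j)=0$.

Such a $j$ exists. If $j$ is the last element of $R$ in a causal ordering, then $R\setminus j$ is the intersection of $R$ with an initial segment of that ordering.

There are finitely many pairs $(R,j)$. Almost surely, for large $n$ and every closed $R$, each minimizer of $\Delta_n(R,\cdot)$ therefore has $\Delta=0$. Induction from the closed set $V$ proves the claim. ∎

## B Technical lemmas

Let $\Gamma$ be any graph, with a topological ordering $<$ and reference measures as in Section 3. Write $\mathcal M_\Gamma$ for the densities in $\mathcal P$ generated by SEMs on $\Gamma$, so that $\mathcal M(G)=\mathcal M_{G^{(m)}}$.

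A connected set $C$ *links* a nonempty set $T$ if

$$C\,\triangle\,T\subseteq\mathrm{pa}(C),$$

where $\triangle$ is the symmetric difference. We then call $T$ *linked*. These are the parameterizing sets of Evans (2018).

A *product function with support $T$* is $\phi=\prod_{u\in T}\phi_u(x_u)$, where each $\phi_u$ is bounded and has mean zero under $\mu_u$. For each $u$, fix a two-valued function $\chi_u$ with mean zero and variance one, and write $\chi_T=\prod_{u\in T}\chi_u$. Note that $1/\chi_u$ is bounded.

### B.1 Interventional densities

Given an SEM and a set $S$, let $Q_S$ be the law obtained by replacing each $x_u$ with $u\notin S$ by an independent draw from $\mu_u$. Call $S$ *regular* if $Q_S$ has a density $q_S\in\mathcal P$. For $q\in\mathcal P$, define

$$F_R(q)=\prod_{u\in R}q(x_u\mid x_{<u}).$$

The map $F_R:\mathcal P\to\mathcal P$ fixes $1$. It is real analytic in the $L^\infty$ norm, since it is built from integration, multiplication, and inversion of functions bounded away from zero.

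**Lemma 7.**

*(a) If $S$ is regular and $u\notin S\cup\mathrm{pa}(S)$, then $q_S$ does not depend on $x_u$.*

*(b) If $S$ is regular and $u\in S\setminus\mathrm{pa}(S)$, then $S\setminus u$ is regular and $q_{S\setminus u}=\int q_S\,d\mu_u$.*

*(c) Let $S=S_1\cup S_2$ with $S_1,S_2$ separate. Then $S$ is regular if and only if $S_1$ and $S_2$ are. In that case, $q_{S_r}=F_{S_r}(q_S)$ for $r=1,2$, and $q_S=q_{S_1}q_{S_2}$.*

*Proof.* In (a) and (b), no remaining equation has $x_u$ as an argument, which gives both claims.

For (c), let $w$ consist of $e_{S_1}$ and the draws outside $S$. Under the intervention defining $Q_S$, the variables form a DAG model with independent roots $w$ and $e_{S_2}$. Its global Markov property holds without density assumptions (Lauritzen et al., 1990).

Fix $u\in S_2$, and moralize the ancestral set formed by the two roots and the vertices up to $u$. Every neighbour of $w$ is a vertex preceding $u$. Hence $x_u\perp w\mid x_{<u}$.

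Let $\nu_u$ be the conditional law of $x_u$ given $x_{<u}$ under $Q_S$. We can therefore generate $(w,x)$ by drawing $w$ and then visiting the vertices in order. For $u\in S_2$, we draw $x_u$ from $\nu_u$. For the other vertices, we compute $x_u$ from $(w,x_{<u})$. The same procedure generates $Q_{S_1}$ if we use $\mu_u$ in place of $\nu_u$.

Suppose that the $\nu_u$ with $u<v$ have densities bounded above and away from zero. The two laws of $(w,x_{<v})$ then differ by a positive factor that depends only on $x_{<v}$. So they give the same conditional law of $w$ given $x_{<v}$. If $v\in S_1$, it follows that $\nu_v$ is also the conditional law of $x_v$ under $Q_{S_1}$. The symmetric statement holds for $v\in S_2$, and $\nu_v=\mu_v$ for $v\notin S$.

A law has a density in $\mathcal P$ exactly when all its successive conditional laws have densities bounded above and away from zero. Induction on $v$ now proves both implications, and the chain rule gives the formulas. ∎

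### B.2 Sets that are not linked give constraints

**Lemma 8.** *Let $\phi$ be a product function whose nonempty support $T$ is not linked. There is a real analytic $\Psi:\mathcal P\to\mathbb R$ that vanishes on $\mathcal M_\Gamma$ and whose derivative at $1$ is $h\mapsto\int h\phi\,d\mu$.*

*Proof.* By induction on $|S|$, we construct an analytic $\Psi_S$ with this derivative, such that $\Psi_S(q_S)=0$ in every SEM in which $S$ is regular. Taking $S$ to be the whole vertex set proves the lemma.

*Case 1: $T\not\subseteq S\cup\mathrm{pa}(S)$.* This includes $S=\emptyset$. Put $\Psi_S(q)=\int q\phi\,d\mu$ and use Lemma 7(a).

*Case 2: some $u\in S$ lies outside $T\cup\mathrm{pa}(S)$.* Put $\Psi_S(q)=\Psi_{S\setminus u}\big(\int q\,d\mu_u\big)$ and use Lemma 7(b). The derivative is as required because $\phi$ does not depend on $x_u$.

*Case 3: neither case applies.* Then $S\ne\emptyset$ and $S\triangle T\subseteq\mathrm{pa}(S)$. As $T$ is not linked, $S$ splits into nonempty separate sets $S_1$ and $S_2$. Put

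$$\Psi_S(q)=\Psi_{S_1}\big(F_{S_1}(q)\big)+\Psi_{S_2}\big(F_{S_2}(q)\big)+\int\big(q-F_{S_1}(q)F_{S_2}(q)\big)\phi\,d\mu.$$

All three terms vanish at $q_S$, by Lemma 7(c). Write $h_r$ for the derivative of $F_{S_r}$ at $1$ in the direction $h$. The derivative of $\Psi_S$ is

$$\int h_1\phi\,d\mu+\int h_2\phi\,d\mu+\int(h-h_1-h_2)\phi\,d\mu=\int h\phi\,d\mu.\qquad∎$$

### B.3 Linked sets can be realized

A *block* $\alpha$ consists of a connected set $C_\alpha$ and bounded functions $g_{\alpha u}(x_u,x_{\mathrm{pa}(u)})$, for $u\in C_\alpha$, with $\int g_{\alpha u}\,d\mu_u=0$. Put $h_\alpha=\prod_{u\in C_\alpha}g_{\alpha u}$.

**Lemma 9.**

*(a) If $C$ links $T$, then every product function with support $T$ equals $h_\alpha$ for a block with $C_\alpha=C$.*

*(b) For a finite family of blocks and all sufficiently small real $(\epsilon_\alpha)$, there is an SEM on $\Gamma$ such that, for every $S$,*

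$$q_S=\sum_{\mathcal F}\prod_{\alpha\in\mathcal F}\epsilon_\alpha h_\alpha. \tag{8}$$

*Here $\mathcal F$ ranges over the subfamilies, including the empty one, whose sets $C_\alpha$ are pairwise disjoint and contained in $S$.*

*Proof.* (a) For $u\in C$, start with $g_u=\phi_u$ if $u\in T$ and $g_u=\chi_u$ otherwise. For each $w\in C\triangle T$, choose one child $u\in C$. Multiply $g_u$ by $\phi_w$ if $w\in T$, and by $1/\chi_w$ otherwise. Each $g_u$ still has mean zero in $x_u$, and their product is $\phi$.

(b) For each block, choose a bidirected spanning tree of $C_\alpha$ and place fair signs on its edges, independently over edges and blocks. Let $\sigma_{\alpha u}$ be the product of the signs at $u$. Then

$$\mathbb E\prod_{u\in R}\sigma_{\alpha u}=\begin{cases}1&\text{if }R=\emptyset\text{ or }R=C_\alpha,\\0&\text{for every other }R\subseteq C_\alpha,\end{cases} \tag{9}$$

because in the second case some tree edge has exactly one endpoint in $R$.

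Choose numbers $\delta_{\alpha u}$ of modulus $|\epsilon_\alpha|^{1/|C_\alpha|}$ with $\prod_{u}\delta_{\alpha u}=\epsilon_\alpha$. Draw $x_u$ from

$$k_u=1+\sum_{\alpha:\,u\in C_\alpha}\delta_{\alpha u}\sigma_{\alpha u}g_{\alpha u},$$

which is a positive conditional density for small $\epsilon$. Separate sets use disjoint signs, so this defines an SEM on $\Gamma$. Expanding $q_S=\mathbb E\prod_{u\in S}k_u$ with Eq. 9 gives Eq. 8. ∎

Lemmas 8 and 9 together show that

$$T\text{ is linked}\iff1+\epsilon\chi_T\in\mathcal M_\Gamma\text{ for all small }\epsilon. \tag{10}$$

## C Identifiability with hidden confounders

### C.1 Properties of the projection

Let $\langle b\rangle$ be the largest connected set $C\ni b$ with $C\setminus b\subseteq\mathrm{pa}(C)$. It exists because these conditions are preserved by unions. By acyclicity, each of its vertices has a directed path to $b$ inside it.

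**Lemma 10.**

*(a) The edge $a\leftrightarrow b$ is in $G^*$ if and only if some connected set $C_{ab}\ni a,b$ satisfies $C_{ab}\setminus\{a,b\}\subseteq\mathrm{pa}(C_{ab})$.*

*(b) The parents of $b$ in $G^*$ are $\mathrm{pa}(\langle b\rangle)\setminus\langle b\rangle$. In particular, $G^*$ is acyclic.*

*(c) $\mathcal M(G)\subseteq\mathcal M(G^*)$.*

*Proof.* A set satisfying Eq. 3 either contains $a$, and is then a set $C_{ab}$, or omits $a$. In the second case it lies in $\langle b\rangle$, so $a\in\mathrm{pa}(\langle b\rangle)$ and $a$ is a proper ancestor of $b$.

(a) A set $C_{ab}$ gives both arrowheads. If no such set exists, having both arrowheads would make $a$ and $b$ proper ancestors of each other.

(b) Suppose $a\to b$ is in $G^*$. By (a) there is no set $C_{ab}$. Hence $a\in\mathrm{pa}(\langle b\rangle)$ and $a\notin\langle b\rangle$. Conversely, such a vertex $a$ satisfies $a\rhd b$. If a set $C_{ab}$ existed, then $C_{ab}\cup\langle b\rangle$ would satisfy the conditions defining $\langle b\rangle$, contradicting $a\notin\langle b\rangle$.

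(c) Solve the equations of $\langle b\rangle$ in topological order. This yields

$$x^i_b=\tilde f^i_b\big(x^i_{\mathrm{pa}_{G^*}(b)},\,e^i_{\langle b\rangle}\big). \tag{11}$$

If $a\neq b$ and $a\leftrightarrow b$ is absent from $G^*$, then $\langle a\rangle$ and $\langle b\rangle$ are separate in $G$. Otherwise their union would be a set $C_{ab}$. The disturbances $\mathbf e_{\langle b\rangle}$ therefore satisfy the independences required by $G^*$. ∎

In this notation, $G$ is *maximal arid* when $\langle b\rangle=\{b\}$ for all $b$, and $a,b$ are adjacent whenever a set $C_{ab}$ exists. By (b), the first condition holds exactly when $G$ and $G^*$ have the same directed edges. Given this, (a) shows that the second holds exactly when they have the same bidirected edges. So $G^*=G$ if and only if $G$ is maximal arid.

The next lemma explains why a second view orients the edges.

**Lemma 11.** *For $m\ge2$, the set $T_{ab}=\{a^1,b^1,b^2\}$ is linked in $G^{(m)}$ if and only if $a\rhd b$.*

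*Proof.* If $C$ satisfies Eq. 3, then its copy in view 1, together with $b^2$, links $T_{ab}$.

Conversely, let $C'$ link $T_{ab}$, and let $C\subseteq V$ be the set of variables with a copy in $C'$. Then $C$ is connected.

Suppose that $b^2\notin C'$. Then $b^2$ has a child in $C'$. Following children inside $C'$, we stay in view 2 and reach a vertex with no child in $C'$. That vertex lies in $T_{ab}$, so it is $b^2$, a contradiction. Hence $b\in C$.

Since $a^1\in C'\cup\mathrm{pa}(C')$, we have $a\in C\cup\mathrm{pa}(C)$. Every element of $C\setminus\{a,b\}$ has a copy in $C'\setminus T_{ab}$, and hence a child in $C$. This proves Eq. 3. ∎

**Lemma 12.** *The graphs $G^{(m)}$ and $(G^*)^{(m)}$ have the same linked sets. Consequently, $(G^*)^*=G^*$.*

*Proof.* Sets linked in $G^{(m)}$ are linked in $(G^*)^{(m)}$, by Lemma 10(c) and Eq. 10. For the converse, let $C$ link $T$ in $(G^*)^{(m)}$. We enlarge $C$ to a set $C'$ in two steps.

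1. For each $b^i\in C$, add the copy of $\langle b\rangle$ in view $i$.
2. For each bidirected edge $a^i\leftrightarrow b^{i'}$ inside $C$ with $a\ne b$, take a set $C_{ab}$. For each of its other vertices, choose a child in $C_{ab}$. Iterating these choices leads each vertex to $a$ or to $b$. Add its copy in view $i$ or view $i'$ accordingly.

Each added set meets $C$. Each is connected in $G^{(m)}$, because a bidirected edge of $G$ joins all copies of its endpoints. The sets of step 2 bridge the bidirected edges of $C$ between different variables. Hence $C'$ is connected in $G^{(m)}$.

Every vertex of $C'\setminus C$ has a child in $C'$ by construction. Every vertex of $C\triangle T$ is a parent, in $(G^*)^{(m)}$, of some $b^i\in C$. By Lemma 10(b), it has a child in $G^{(m)}$ within the copy of $\langle b\rangle$. Thus $C'$ links $T$ in $G^{(m)}$.

The last claim follows from Lemma 11. ∎

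### C.2 Proof of Theorem 3

Fix a graph $H$ and a pair $(a,b)$ such that $a\rhd b$ holds in $G$ but not in $H$. By Lemma 11, $T=T_{ab}$ is not linked in $H^{(m)}$. Lemma 8, applied to $\chi_T$, gives an analytic $\Psi$ that vanishes on $\mathcal M(H)$ and satisfies

$$\Psi(1+\epsilon\chi_T)=\epsilon+O(\epsilon^2).$$

The map $k\mapsto q_k$ in Eq. 4 is bounded and multilinear. So $k\mapsto\Psi(q_k)$ is analytic on $\Theta$. We show that it is not identically zero for the given disturbances.

Replace the variables of Assumption 2 by centered and rescaled indicators of dependent events. They are then bounded, have mean zero, and satisfy $\mathbb E[\xi_{uw}\xi_{wu}]=1$.

Take $C$ as in Eq. 3, and let $C'$ be its copy in view 1 together with $b^2$. This set links $T$ in $G^{(m)}$, and it has a spanning tree made of pairs from Assumption 2. Let $\sigma_u$ be the product of the $\xi_{uw}$ over the tree neighbours $w$ of $u$. It is a function of $e_u$, and independence of the couples gives Eq. 9.

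By Lemma 9(a), there is a block $(g_u)$ on $C'$ with product $\chi_T$. Put $k_u=1+\delta\sigma_ug_u$ on $C'$ and $k_u=1$ elsewhere. For small $\delta>0$, we have $k\in\Theta$ and

$$q_k=1+\delta^{|C'|}\chi_T.$$

Hence $\Psi(q_k)\ne0$.

There are finitely many triples $(H,a,b)$. Since $\Theta$ is convex, the product of the corresponding analytic functions is not identically zero. Outside its zero set, $q_k\notin\mathcal M(H)$ whenever $H^*$ lacks an arrowhead of $G^*$.

On the other hand, $G^*$ is maximal arid and generates $q_k$, by Lemmas 10 and 12. A maximal arid graph is determined by its arrowheads, so $G^*$ is the unique minimizer. ∎

**Consistency of the estimator.** By continuity of $\Psi$, the density $q_k$ is at positive distance from each model excluded above. On finite spaces, $\|\hat q_n-q_k\|=o(n^{-1/3})$ almost surely. For large $n$, the distance test therefore accepts $G^*$ and rejects every maximal arid graph that lacks one of its arrowheads. ∎

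### C.3 Proof of Theorem 4

**Lemma 13.** *Let the state spaces be finite. Near $1$, the set $\mathcal M_\Gamma$ is a smooth embedded manifold. Its tangent space at $1$ is the span $L_\Gamma$ of the product functions with linked support.*

*Proof.* Choose an orthonormal basis of the mean-zero functions that consists of product functions. Apply Lemma 8 to each basis element whose support is not linked. The resulting constraints have independent derivatives at $1$. Near $1$, their common zero set is thus a manifold $\mathcal N$ that contains $\mathcal M_\Gamma$ and has tangent space $L_\Gamma$.

By Lemma 9(a), each remaining basis element is the product of a block. Eq. 8 then gives a polynomial map from a neighbourhood of $\epsilon=0$ into $\mathcal M_\Gamma\subseteq\mathcal N$. Its derivative at $0$ is a bijection onto $L_\Gamma$. By the inverse function theorem, its image contains a neighbourhood of $1$ in $\mathcal N$. ∎

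By Lemmas 10(c), 12 and 13, $\mathcal M(G)\subseteq\mathcal M(G^*)$ are manifolds of the same dimension near $1$. They therefore coincide near $1$. If $G^*=H^*$, then so do $\mathcal M(G)$ and $\mathcal M(H)$.

Conversely, if these two models coincide near $1$, then Eq. 10 and Lemma 11 give $G^*=H^*$. ∎

### C.4 Proof of Proposition 6

Form the unrolled graph with the directed edges of $G^i$ in view $i$, and with bidirected edges only between copies of the same variable. It is acyclic, because no directed edge joins two views.

We claim that $T=\{a^i,b^i,b^{i'}\}$ is linked if and only if $a\to b$ is in $G^i$. If this edge is present, then $\{b^i,b^{i'}\}$ links $T$. Conversely, a set $C$ that links $T$ consists of copies of one variable. It contains no directed edge, so $C\subseteq T$. As $b^{i'}$ has no child in $T$, it belongs to $C$. Hence $a^i\notin C$, and $a^i$ must be a parent of $b^i$.

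Now repeat the proof of Theorem 3 for each tuple $(H^1,\dots,H^m)$ and each edge $a\to b$ that is in $G^i$ but not in $H^i$. Use $C'=\{b^i,b^{i'}\}$, where $i'$ is chosen so that $e^i_b$ and $e^{i'}_b$ are dependent. ∎

## D Identifiability of causal effects

### D.1 Proof of Theorem 5(a)

Consider a model on a graph $H$ with $H^*=K$. We work in view 1.

**Step 1: $\langle b\rangle_H\subseteq D(b)$.** We check Eq. 5 for $D=\langle b\rangle_H$. Let $a\in D$, and let $c\ne b$ belong to $\mathrm{sib}_K(a)$. If $c=a$, the set $D$ shows that $c\leftrightarrow b$ is in $K$, by Lemma 10(a). Otherwise the set $C_{ac}\cup D$ shows the same.

Next, $\langle a\rangle_H\subseteq D$ by maximality of $D$. Lemma 10(b) then gives

$$\mathrm{pa}_K(a)\subseteq\mathrm{pa}_H(D)\subseteq D\cup\mathrm{pa}_K(b).$$

**Step 2: reduction to $K$.** For $b\in W$, Step 1 and the hypothesis show that $A$ does not meet $\langle b\rangle_H$. So Eq. 11 remains valid after an intervention on $A$. Since $\mathrm{pa}_K(W)\subseteq W\cup A$, these equations determine $x_W$ from $x_A$ and the disturbances. The effect in the original model therefore equals the effect in the SEM on $K$ given by Eq. 11.

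**Step 3: the functional.** We follow Tian and Pearl (2002), working in the SEM on $K$. Fix a district $Z$ of $W$, and start from the regular set $S=V$. While $S\ne Z$, proceed as follows.

- If $S$ is not connected, replace it by its district containing $Z$, using Lemma 7(c).
- If $S$ is connected, it is not a hedge, so some vertex of $S\setminus Z$ has no child in $S$. Delete this vertex, using Lemma 7(b).

This computes $q_Z$ from the observed density, by operations that depend only on $K$, $A$ and $Y$. Lemma 7(c) gives $q_W=\prod_Zq_Z$. Under $Q_W$, the variables in $A$ are randomized. So $\int q_W\,d\mu_{W\setminus Y}$ is the density of the effect, for almost every $x_A$. ∎

### D.2 Proof of Theorem 5(b)

**Step 1: an equivalent graph with a hedge.** If $K$ has a hedge, take $H=K$. Otherwise there are $b\in W$ and $a\in A\cap D$, where $D=D(b)$. Form $H$ by adding the edges $d\to b$ for all $d\in D\setminus b$.

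The graph $H$ is acyclic. Indeed, suppose $K$ had a directed path from $b$ to a vertex of $D\setminus b$. This path contains no parent of $b$. Following it backwards and using Eq. 5, we find that it lies in $D$. Its first edge then joins $b$ to a bidirected neighbour of $b$. This is impossible, because $K$ has at most one edge per pair.

Clearly $\mathcal M(K)\subseteq\mathcal M(H)$. For the reverse inclusion, solve the equations of $D$ in a model on $H$. By Eq. 5, this expresses $x_b^i$ in terms of $x^i_{\mathrm{pa}_K(b)}$ and $e^i_D$. Also by Eq. 5, a set separate from $\{b\}$ is separate from $D$. Replacing $\mathbf e_b$ by $\mathbf e_D$ therefore gives a model on $K$.

Thus $\mathcal M(H)=\mathcal M(K)$, and Eq. 10 and Lemma 11 give $H^*=K$.

From now on, compute $W$ in $H$. It still contains $b$. If $Z$ is its district containing $b$, then $Z\cup\{a\}$ is a hedge, because $H$ contains both $a\to b$ and $a\leftrightarrow b$.

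In both cases we have a hedge $C\supsetneq Z$ in $H$. Since $Z$ is a district of $W$, we have $C\not\subseteq W$. We identify all these sets with their copies in view 1 of $\Gamma=H^{(m)}$.

**Step 2: a family of models.** For each $u\in W\setminus Y$, choose a child $c(u)\in W$. For $v\in W$, put

$$g_v=\chi_v\prod_{u:\,c(u)=v}\chi_u.$$

Apply Lemma 9(b) to the following blocks:

1. blocks whose products span $L_\Gamma$;
2. a singleton block $g_u$ for each $u\in W\setminus Z$;
3. the block $\zeta$ on $Z$ with functions $g_u$;
4. blocks on $C$ whose products span the product functions with support linked by $C$.

Let $\epsilon^0$ equal a small $\delta>0$ on the blocks of type 2, and zero on the others. Write $k_u=1+\delta g_u$ for $u\in W\setminus Z$, and $k_u=1$ otherwise. By Eq. 8, at $\epsilon^0$ we have

$$\frac{\partial q_S}{\partial\epsilon_\alpha}=\mathbf 1\{C_\alpha\subseteq S\}\;h_\alpha\prod_{u\in S\setminus C_\alpha}k_u. \tag{12}$$

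**Step 3: a direction that preserves the observed density.** Consider

$$h=h_\zeta\prod_{u\in C\setminus Z}k_u.$$

This function depends only on the coordinates in $C\cup\mathrm{pa}(C)$. If $r\in C\setminus\mathrm{pa}(C)$, then $r\in Z$, and $x_r$ enters $h$ only through the factor $\chi_r$ of $g_r$. Hence $h$ has mean zero in $x_r$.

The expansion of $h$ in product functions therefore involves only supports $T$ with

$$C\setminus\mathrm{pa}(C)\subseteq T\subseteq C\cup\mathrm{pa}(C).$$

These are exactly the sets linked by $C$. So $h=\sum_\alpha\lambda_\alpha h_\alpha$, where the sum runs over the blocks of type 4. Define the direction

$$\partial=\frac{\partial}{\partial\epsilon_\zeta}-\sum_\alpha\lambda_\alpha\frac{\partial}{\partial\epsilon_\alpha}.$$

By Eq. 12, the observed density satisfies $\partial q=0$ at $\epsilon^0$.

**Step 4: this direction changes the effect.** Let $\tau=\int q_W\chi_Y\,d\mu$. This is the mean of $\chi_Y$ under interventions on $A$, averaged over $\mu_A$, so it is determined by the effect. Since $C\not\subseteq W$, Eq. 12 gives

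$$\partial\tau=\int\chi_Y\,h_\zeta\prod_{u\in W\setminus Z}k_u\,d\mu=\sum_{Z\subseteq R\subseteq W}\delta^{|R\setminus Z|}\int\chi_Y\prod_{v\in R}g_v\,d\mu.$$

In the last integral, the exponent of $\chi_u$ is $1+\mathbf 1\{u\in R\}$ for $u\in Y$. For $u\in W\setminus Y$, it is $\mathbf 1\{u\in R\}+\mathbf 1\{c(u)\in R\}$. The integral vanishes if any exponent equals one.

A nonzero term therefore requires $Y\subseteq R$, and $u\in R\iff c(u)\in R$ for all $u\in W\setminus Y$. Iterating $c$ always reaches $Y$, so only $R=W$ contributes. Hence

$$\partial\tau=\delta^{|W\setminus Z|}\ne0.$$

**Step 5: conclusion.** By Lemma 13 and the blocks of type 1, the map $\epsilon\mapsto q$ is a submersion into $\mathcal M_\Gamma$ at $0$. It is thus also a submersion at $\epsilon^0$ when $\delta$ is small. By Steps 3 and 4, the map $\epsilon\mapsto(q,\tau)$ is a submersion into $\mathcal M_\Gamma\times\mathbb R$ at $\epsilon^0$.

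Its image therefore contains the product of an interval with a nonempty open subset of $\mathcal M_\Gamma=\mathcal M(K)$. Every density in that subset is generated by models on $H$ with different values of $\tau$, and hence with different effects. ∎
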